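\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\ft}{\operatorname{ft}}
\newcommand{\ct}{\operatorname{ct}}
\newcommand{\rid}{\rho_{\mathrm{id}}}
\newcommand{\rrel}{\rho_{\mathrm{rel}}}
\AddToHook{env/proof/end}{\leavevmode\qed}

\title{Min-Sum Set Cover on Unknown Parallel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Parallel Min-Sum Set Cover}, sets are scheduled on parallel machines so as to minimize the weighted sum of the covering times of the elements. We ask whether the sets can be prioritized before the machines are known. One list is fixed in advance, executed by List-Scheduling, and compared with the optimum for the machines that turn out to be available. For up to $M$ identical machines, the best ratio that a list can guarantee is $(1+o(1))\frac{\ln M}{\ln\ln M}$. In polynomial time one can guarantee $(4+o(1))\frac{\ln M}{\ln\ln M}$, and the constant $4$ is optimal unless $P=NP$. For up to $M$ related machines of unknown speeds, the best ratio is $2^{\Theta(\sqrt{\log M})}$, and a ratio of this form is attained in polynomial time. For unit cost sets, the greedy list is a $4.09$-approximation for any number of machines and any speeds. Adding precedence constraints to unit cost sets, even chains, brings back the ratio $(1+o(1))\frac{\ln M}{\ln\ln M}$ on identical machines.
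\end{abstract}

\section{Introduction}

A town prepares its snow-clearing plan in the autumn. It has a collection $\cS$ of routes, each of which takes a known time to clear and connects some subset of the households $\cU$ to the main road. The routes overlap: a district can be reached by one long route, or by many short ones which together take more work. The town wants to minimize the average time for which a household is cut off. If the ploughs are known, this is the \textsc{Parallel Min-Sum Set Cover} problem (PMSSC) of Szyfelbein~\cite{Szy}, who gave constant-factor approximation algorithms for it.

In the autumn, however, nobody knows how many ploughs will be running on the morning of a storm, or how fast they will be. The town therefore writes down a priority list of routes, and on that morning a dispatcher hands the routes out in this order. How good can such a \emph{universal list} be?

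If the sets are disjoint and the machines are identical, the answer is classical: ordering the sets by weight per unit of cost gives a $\frac{1+\sqrt2}{2}$-approximation for every number of machines~\cite{KK}. With overlapping sets, the number of machines also determines \emph{which} sets are worth executing. A few machines should take the long and economical sets, while many machines should spend extra work on short sets in order to finish sooner. We determine the price of serving all of these cases with one list.

\subsection{Our results and techniques}

Let $\rid(M)$ be the best ratio that a single list can guarantee, in the worst case over instances, simultaneously for $1,2,\dots,M$ identical machines. Let $\rrel(M)$ be the same quantity for all systems of at most $M$ related machines. To the best of our knowledge, neither has been studied before.

In Section~\ref{sec:identical} we show that
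\[
\rid(M)=(1+o(1))\cdot\frac{\ln M}{\ln\ln M}.
\]
We split the covering time of an element into the waiting time of its set and the length of that set. Merging $N$ lists multiplies only the first part by $N$. Using a list designed for $K$ times fewer machines multiplies only the second part by $K$. The two losses therefore add up, and $N\approx\log_KM$ lists suffice. The matching lower bound holds even if the weights are uniform and each element lies in two sets.

In the same section we settle what can be done in polynomial time. The threshold is $(4+o(1))\frac{\ln M}{\ln\ln M}$, assuming $P\ne NP$. Thus the price of not knowing the machines is multiplied by exactly the approximation threshold of \textsc{Min-Sum Set Cover}.

In Section~\ref{sec:related} we show that unknown speeds cost more than any power of $\log M$, but less than any power of $M$:
\[
2^{(1/\sqrt2-o(1))\sqrt{\log M}}\le\rrel(M)\le2^{(2+o(1))\sqrt{\log M}}.
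\]
The upper bound is attained in polynomial time. Both bounds come from viewing the total speed of the $i$ fastest machines, as a function of $i$, on a doubly logarithmic scale. At resolution $K$ it is a lattice path with $\log_KM$ steps, and the number of such paths equals $K$ when $\log K=\sqrt{\log M}$. The lower bounds on $\rid$ and $\rrel$ also hold for randomized lists.

In Section~\ref{sec:unit} we consider unit cost sets. There the greedy list has ratio below $4.09$ on all systems of related machines at once. With precedence constraints, the best ratio on identical machines is again $(1+o(1))\frac{\ln M}{\ln\ln M}$.

\subsection{Related Work}

Feige, Lov\'asz and Tetali~\cite{FLT} showed that greedy is a $4$-approximation for \textsc{Min-Sum Set Cover} and that this is optimal unless $P=NP$. Munagala et al.~\cite{MBMW} extended the upper bound to costs and weights. Szyfelbein~\cite{Szy} introduced PMSSC and obtained the ratios $6.33$ for identical and $10.02$ for unrelated machines. His algorithms need to know the machines, and we use them as subroutines.

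List-Scheduling is due to Graham~\cite{Gra}, and its earliest-finish version for related machines was analysed by Cho and Sahni~\cite{CS}. Chekuri et al.~\cite{CMNS} used lists to convert single machine schedules into parallel ones. Kuszmaul and Westover~\cite{KW} study an online choice between a serial execution and a parallel one that takes more work. The same kind of choice drives our lower bounds.

Epstein et al.~\cite{ELM} construct universal sequences with a constant ratio for weighted completion time on one unreliable machine. For an unknown number of machines or unknown speeds, \cite{SZ,EHM,BMW} study a model in which jobs are packed into bags in advance and the bags are assigned freely later. In all of these models every job has to be executed. Feinerman et al.~\cite{FKLS} obtain the ratio $O(\log^{1+\epsilon}m)$ for searching the plane with an unknown number $m$ of agents that cannot communicate.

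Closest in technique are the \emph{portfolios} of Gupta, Moondra and Singh~\cite{GMS}, which are small families of solutions containing a good one for each norm in a class. Our rounding of speeds resembles the rounding of ordered norms in~\cite{ChS}, and our use of many incomparable speed profiles parallels the $d^{\Omega(1/\log\log d)}$ lower bound on the size of portfolios in dimension $d$ in~\cite{GMS}. A list, however, cannot select a member of a portfolio after seeing the machines. It has to interleave the members, and they delay each other.

\subsection{Motivation and Applications}

Universal lists are relevant whenever priorities are set long before resources are allocated.
\begin{enumerate}
\item \textbf{Shared test farms:} A test suite is ordered once and then run many times, on whichever computers are free. It contains both long integration tests and short unit tests for the same features.
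\item \textbf{Contingency plans:} Inspection and repair plans are approved in advance, while the available crews depend on the emergency itself.
\end{enumerate}

\section{Preliminaries}

An \emph{instance} consists of a universe $\cU$ with positive weights $w$ and a family $\cS$ of subsets covering $\cU$, with positive costs $c$. Different members of $\cS$ may be equal as subsets. Our constructions use rational data, which can be scaled to integers. We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$.

A \emph{platform} is a vector of speeds $s_1\ge\dots\ge s_m>0$. Machine $j$ needs time $c(S)/s_j$ to execute $S$. We put $s_j=0$ for $j>m$ and $g(i)=s_1+\dots+s_i$. The platform with $m$ machines of speed $1$ is denoted by $m$.

A \emph{schedule} $\sigma$ gives each machine a sequence of sets, so that all elements are covered. We may assume that no set is used twice. Following~\cite{Szy}, $\ft(\sigma,S)$ is the finish time of $S$, and $\ct(\sigma,u)$ is the earliest finish time of a set containing $u$. The cost of $\sigma$ is $\sum_uw(u)\ct(\sigma,u)$, which equals the integral over $t$ of the weight uncovered at time $t$. The minimum cost on a platform $s$ is $\OPT(s)$.

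A \emph{list} $\lambda$ is a permutation of $\cS$. The \emph{volume} $V_\lambda(S)$ is the total cost of the sets of $\lambda$ up to and including $S$. \emph{List-Scheduling} goes through $\lambda$ and appends each set to a machine on which it would finish earliest, breaking ties arbitrarily. On identical machines this is Graham's rule. Let $\cost(\lambda,s)$ be the cost of the resulting schedule, and define
\[
\rid(M)=\sup\ \min_\lambda\ \max_{m\le M}\frac{\cost(\lambda,m)}{\OPT(m)},\qquad
\rrel(M)=\sup\ \min_\lambda\ \sup_{s}\frac{\cost(\lambda,s)}{\OPT(s)}.
\]
The outer suprema are over instances, and $s$ ranges over platforms with at most $M$ machines. All $o(1)$ terms refer to $M\to\infty$. Polynomial time means polynomial in $M$ and the size of the instance.

We use two known algorithms. PMSSC has polynomial-time approximation algorithms with ratio $7$ on identical machines and $11$ on unrelated, hence also on related, machines~\cite{Szy}. On one machine, greedy is a $4$-approximation for arbitrary costs and weights (see~\cite{MBMW}, or Theorem~1 of~\cite{Szy} with $m=1$). We also need two simple facts, the first of which is standard.

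\begin{lemma}\label{lem:ls}
Under List-Scheduling, sets of equal cost finish in the order of the list. For every integer $i\ge1$, a set $S$ finishes by time $(V_\lambda(S)+i\cdot c(S))/g(i)$. In particular, on $m$ identical machines it finishes by time $V_\lambda(S)/m+c(S)$.
\end{lemma}
\begin{proof}
Let $\ell_j$ be the total cost on machine $j$ just before $S$ is placed. Then $S$ finishes at time $T=\min_{j\le m}(\ell_j+c(S))/s_j$. The loads never decrease, which gives the first claim. For the second, sum $Ts_j\le\ell_j+c(S)$ over $j\le i$.
\end{proof}

Call $p\colon\cS\to(0,\infty]$ a \emph{priority function} if, for every real $V\ge0$, the sets with $p(S)\le V$ have total cost at most $V$. The volume $V_\lambda$ of a list is one example. For another, take a schedule $\sigma$ and a group of its machines with total speed $G$. Put $p(S)=G\cdot\ft(\sigma,S)$ if $S$ is executed by this group, and $p(S)=\infty$ otherwise.

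To \emph{merge} priority functions $p_1,\dots,p_N$ with positive \emph{shares} $\theta_1,\dots,\theta_N$ summing to $1$, we sort the sets by the key $\min_lp_l(S)/\theta_l$.

\begin{lemma}\label{lem:merge}
The merged list $\lambda$ satisfies $V_\lambda(S)\le p_l(S)/\theta_l$ for all $S$ and $l$.
\end{lemma}
\begin{proof}
Let $S$ have a finite key $\kappa$. Every set $S'$ up to and including $S$ satisfies $p_l(S')\le\theta_l\kappa$ for some $l$. Hence $V_\lambda(S)\le\sum_l\theta_l\kappa=\kappa$.
\end{proof}

\section{Identical machines}\label{sec:identical}

\subsection{General scheme of constructing universal lists}

Consider a list $\lambda_m$ together with a choice of a set $S_u\ni u$ for every element $u$. We call it an \emph{$(\alpha,\beta)$-solution for $m$} if
\begin{align*}
A_m&:=\sum_uw(u)\,V_{\lambda_m}(S_u)\le\alpha\cdot m\cdot\OPT(m),\\
R_m&:=\sum_uw(u)\,c(S_u)\le\beta\cdot\OPT(m).
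\end{align*}
A $(1,1)$-solution always exists. Indeed, sort the sets of an optimal schedule by finish time, put the unused sets last, and let $S_u$ be the first set containing $u$.

\begin{algorithm}[h]
\caption{Universal list for identical machines}\label{alg:id}
\textbf{Input:} An integer $K\ge2$ and an $(\alpha,\beta)$-solution for every $m\in[M]$\;
Split $[M]$ into the $N=1+\lfloor\log_KM\rfloor$ intervals $[K^l,K^{l+1})\cap[M]$\;
In each interval select $\mu$ minimizing $\Phi_\mu=\max\{A_\mu/\alpha,\ \mu R_\mu/\beta\}$\;
\Return the merge $\lambda$ of the $N$ selected functions $V_{\lambda_\mu}$, with equal shares\;
\end{algorithm}

\begin{theorem}\label{thm:scheme}
For every $m\le M$, the list returned by Algorithm~\ref{alg:id} satisfies $\cost(\lambda,m)\le(\alpha N+\beta K)\cdot\OPT(m)$.
\end{theorem}
\begin{proof}
Let $\mu$ be selected in the interval containing $m$. Then $m/\mu<K$ and $\Phi_\mu\le\Phi_m\le m\cdot\OPT(m)$. Consequently,
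\[
A_\mu\le\alpha m\cdot\OPT(m),\qquad R_\mu\le\beta K\cdot\OPT(m).
\]
Let $S_u$ be the sets chosen in the solution for $\mu$. By Lemmas~\ref{lem:ls} and~\ref{lem:merge}, $S_u$ finishes by time $NV_{\lambda_\mu}(S_u)/m+c(S_u)$. Summing over the elements gives $\cost(\lambda,m)\le NA_\mu/m+R_\mu$.
\end{proof}

We will take $K$ much smaller than $N$, so only $\alpha$ affects the leading constant. The next lemma, a filtering argument in the spirit of Lin and Vitter~\cite{LV}, lowers $\alpha$ to almost $4$ at the expense of $\beta$.

\begin{lemma}\label{lem:filter}
For every $m$ and every rational $\epsilon\in(0,1]$, a $(4(1+\epsilon),7/\epsilon)$-solution for $m$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Compute a $7$-approximate schedule $\pi$ on $m$ machines. Replace every set $S$ by its \emph{truncation}
\[
\{u\in S\colon c(S)\le\ct(\pi,u)/\epsilon\},
\]
keeping its cost. The set that first covers $u$ in $\pi$ retains $u$, so the truncations cover $\cU$. Run the single machine greedy algorithm on the truncated instance. Let $\lambda_m$ be the resulting order, with the unused sets last, and let $S_u$ be the first set whose truncation contains $u$. Then $R_m\le\cost(\pi)/\epsilon\le7\cdot\OPT(m)/\epsilon$.

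It remains to show that the truncated instance has a single machine schedule of cost at most $(1+\epsilon)m\cdot\OPT(m)$. Let $\sigma$ be an optimal schedule of the original instance on $m$ machines. Merge $m\cdot\ft(\sigma,\cdot)$ and $m\cdot\ft(\pi,\cdot)$ with shares $\frac1{1+\epsilon}$ and $\frac\epsilon{1+\epsilon}$, and fix an element $u$.

If $\ct(\sigma,u)\le\ct(\pi,u)/\epsilon$, then the set that first covers $u$ in $\sigma$ retains $u$. By Lemma~\ref{lem:merge}, its volume is at most $(1+\epsilon)m\cdot\ct(\sigma,u)$. Otherwise, the set that first covers $u$ in $\pi$ has volume at most
\[
\frac{1+\epsilon}{\epsilon}\,m\cdot\ct(\pi,u)<(1+\epsilon)m\cdot\ct(\sigma,u).
\]
On one machine the volume of a set is its finish time, so the claim follows.
\end{proof}

\subsection{Lower bounds}\label{sec:idlower}

A single construction gives both the unconditional and the computational lower bound. For large $M$ put
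\[
\omega=\lceil\ln\ln M\rceil,\qquad q=\omega^2\lceil\ln M\rceil,\qquad L=\lfloor\log_qM\rfloor,\qquad D=\omega q^L.
\]
We have $\omega\ge2$, $q\ge\omega^2L$ and $L=(1-o(1))\frac{\ln M}{\ln\ln M}$. We will only consider the machine counts $m_l=q^l\le M$ for $l\in[L]$.

A \emph{gadget} is an instance $G$ of total weight at most $2$ in which all sets have the same cost, at most $1$. Given $G$ and a number $h\ge1$, the instance $I(G,h)$ consists of $L$ disjoint \emph{districts}. District $l$ contains:
\begin{itemize}
\item $D$ disjoint copies of $G$, with weights multiplied by $\omega^l/D$ and costs divided by $D$; we call their sets \emph{small};
\item one \emph{large} set of cost $C_l=Lh/m_l$, which contains the whole district.
\end{itemize}

On $m_l$ machines, the earlier districts are light and the later ones are covered quickly by their large sets. What matters is district $l$, whose large set is too slow. Each of the $L$ machine counts therefore wants different small sets at the front of the list.

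\begin{lemma}\label{lem:complete}
If $G$ has a single machine schedule of cost at most $a$ and length at most $h$, then for every $l\in[L]$ the instance $I(G,h)$ satisfies
\[
\OPT(m_l)\le\frac{\omega^l}{m_l}\Big(a+\frac{32h}{\omega}\Big).
\]
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:ls} to the following list. It starts with the large sets of districts $L,L-1,\dots,l+1$. Then, for $j=l,l-1,\dots,1$, it follows the given schedule of $G$ in district $j$, taking all $D$ copies of a set before moving on to the next set. The remaining sets come last.

The large set of district $j>l$ has volume at most $2C_j$, so it finishes by time $3C_j$. These districts contribute at most
\[
\sum_{j>l}2\omega^j\cdot\frac{3Lh}{q^j}\le\frac{\omega^l}{m_l}\cdot\frac{12Lh\omega}{q}\le\frac{\omega^l}{m_l}\cdot\frac{12h}{\omega}.
\]

The large sets at the front have total cost at most $2Lh/q\le h/\omega$, and a small set costs at most $1/D\le h/(\omega m_l)$. Consider an element covered at time $\tau\le h$ in the schedule of $G$. Its copies in district $j\le l$ are covered by time
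\[
\frac{(l-j)h+\tau+2h/\omega}{m_l}.
\]
Hence district $l$ contributes at most $\frac{\omega^l}{m_l}(a+\frac{4h}{\omega})$. The districts $j<l$ contribute at most
\[
\frac{\omega^l}{m_l}\sum_{d\ge1}\frac{2(d+2)h}{\omega^{d}}\le\frac{\omega^l}{m_l}\cdot\frac{16h}{\omega}.
\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\varphi\colon[0,\infty)\to\mathbb R$ be convex and non-increasing. Suppose that every subfamily of $G$ of total cost $x$ leaves weight at least $\varphi(x)$ uncovered. Then every list $\lambda$ for $I(G,h)$ satisfies
\[
\frac1L\sum_{l=1}^L\frac{m_l}{\omega^l}\cdot\cost(\lambda,m_l)\ge L\int_0^h\varphi(x)\,dx.
\]
\end{lemma}
\begin{proof}
Delete the large sets from $\lambda$. In the longest prefix of the remaining sequence that has total cost at most $V$, let $x_l(V)$ be the total cost of the sets from district $l$. Thus $\sum_lx_l(V)\le V$.

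Execute $\lambda$ on $m_l$ machines and fix a time $t<C_l$. The large set of district $l$ is unfinished. All small sets have equal cost, so by Lemma~\ref{lem:ls} the finished ones form a prefix of the sequence of small sets. This prefix has total cost at most $m_lt$.

Let $y_i$ be the total cost, measured in $G$, of the finished sets in the $i$-th copy in district $l$. Then $\frac1D\sum_iy_i\le x_l(m_lt)$. By convexity and monotonicity, the uncovered weight is at least
\[
\frac{\omega^l}{D}\sum_{i=1}^D\varphi(y_i)\ge\omega^l\varphi(x_l(m_lt)).
\]
Integrating over $t<C_l$ gives
\[
\frac{m_l}{\omega^l}\cdot\cost(\lambda,m_l)\ge\int_0^{Lh}\varphi(x_l(V))\,dV.
\]
Finally, $\frac1L\sum_l\varphi(x_l(V))\ge\varphi(V/L)$, and $\int_0^{Lh}\varphi(V/L)\,dV=L\int_0^h\varphi(x)\,dx$.
\end{proof}

For the computational bound we use the following result, which is derived in~\cite{FLT} from the reduction of Feige~\cite{Fei}.

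\begin{proposition}[\cite{Fei,FLT}]\label{prop:feige}
For all constants $c_0,\delta>0$, given a set system and an integer $t$, it is $NP$-hard to distinguish between the following cases.
\begin{itemize}
\item \textup{Yes:} some $t$ sets cover the universe.
\item \textup{No:} for each $p\le c_0t$, any $p$ sets cover at most a $1-(1-1/t)^p+\delta$ fraction of the universe.
\end{itemize}
\end{proposition}

Instances with bounded $t$ can be solved by exhaustive search, so we may assume that $t$ exceeds any given constant. Given $\eta\in(0,1)$, take $c_0=\ln(1/\eta)$, $\delta=\eta/2$ and $t$ large. In the No case we then have:
\begin{equation}\label{eq:no}
\text{for every $p\ge0$, any $p$ sets miss a fraction at least $e^{-p/t}-\eta$.}
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:id}
We have $\rid(M)=(1+o(1))\frac{\ln M}{\ln\ln M}$. The lower bound holds even for randomized lists, on instances with uniform weights in which each element belongs to two sets.
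\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:scheme} to $(1,1)$-solutions, with $K=\lceil\ln M/(\ln\ln M)^2\rceil$.

For the lower bound, let $G$ consist of $\omega$ elements of weight $1/\omega$, each with its own singleton of cost $1/\omega$. Take $h=1$, $a=\frac12+\frac1{2\omega}$ and $\varphi(x)=1-x$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, every list satisfies
\[
\frac1L\sum_{l=1}^L\frac{\cost(\lambda,m_l)}{\OPT(m_l)}\ge\frac{L}{1+65/\omega}=(1-o(1))\frac{\ln M}{\ln\ln M}.
\]
Taking expectations, for every distribution over lists some $m_l$ has at least this expected ratio. Each element lies in one small and one large set. To make the weights uniform, replace each element of district $l$ by $\omega^l$ twins.
\end{proof}

\begin{theorem}\label{thm:poly}
A list with ratio $(4+o(1))\frac{\ln M}{\ln\ln M}$ for all $m\le M$ identical machines can be computed in polynomial time. Conversely, for every $\epsilon>0$ and every sufficiently large fixed $M$, no polynomial-time algorithm always returns a list with ratio at most $(4-\epsilon)\frac{\ln M}{\ln\ln M}$, unless $P=NP$.
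\end{theorem}
\begin{proof}
For the algorithm, use Lemma~\ref{lem:filter} with accuracy $1/\lceil\ln\ln M\rceil$, and then Theorem~\ref{thm:scheme} with $K=\lceil\ln M/(\ln\ln M)^3\rceil$. This gives $\alpha N=(4+o(1))\frac{\ln M}{\ln\ln M}$ and $\beta K=O(\ln M/(\ln\ln M)^2)$.

For the hardness, let $\epsilon<1$ and choose an integer $B\ge2$ such that
\[
4\ln B-18>(4-\epsilon/2)(2+\ln B).
\]
Take a set system from Proposition~\ref{prop:feige}, with $\eta=1/B$ in~\eqref{eq:no}. The gadget $G$ consists of $B$ disjoint copies of this system. Every set costs $1/t$, and copy $z$ has total weight $z^{-2}$, spread uniformly. This inverse-square weighting comes from the hardness proof in~\cite{FLT}. Put $h=2B$. For fixed $M$, the instance $I(G,h)$ has polynomial size.

\emph{Yes case.} Covering the copies in the order $1,\dots,B$ takes time at most $B$ and costs at most $\sum_zz\cdot z^{-2}\le1+\ln B$. If $M$ is so large that $\omega\ge64B$, Lemma~\ref{lem:complete} gives
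\[
\frac{m_l}{\omega^l}\cdot\OPT(m_l)\le2+\ln B\qquad\text{for all }l\in[L].
\]

\emph{No case.} By~\eqref{eq:no}, Lemma~\ref{lem:sound} applies to
\[
\varphi(x)=\min\Big\{\sum_{z=1}^Bz^{-2}e^{-x_z}\colon x_z\ge0,\ \sum_zx_z\le x\Big\}-\frac2B.
\]
This function is non-increasing, and it is convex because the minimum is the value of a convex program as a function of its right-hand side. Fix $x\in(0,2B]$ and let $y=\lceil x/2\rceil$. From $e^v\ge1+v$ we get, for all $x_z\ge0$,
\[
z^{-2}e^{-x_z}+\frac{x_z}{y^2}\ge
\begin{cases}
(1+2\ln(y/z))/y^2&\text{if }z\le y,\\
z^{-2}&\text{if }z>y.
\end{cases}
\]
We sum over $z$ and use the estimates
\[
x\le2y,\qquad\ln\frac{y^y}{y!}\ge y-1-\frac{\ln y}2,\qquad\sum_{z=y+1}^Bz^{-2}\ge\frac1y-\frac1{y^2}-\frac1B.
\]
This yields
\[
\varphi(x)\ge\frac2y-\frac{3+\ln y}{y^2}-\frac3B.
\]
Each $y\in[B]$ corresponds to an interval of length $2$, and $\sum_{y\ge1}(3+\ln y)/y^2<6$. Therefore $\int_0^h\varphi(x)\,dx\ge4\ln B-18$.

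For large $M$ we have $(4-\epsilon)\frac{\ln M}{\ln\ln M}\le(4-\epsilon/2)L$. Run the supposed algorithm on $I(G,h)$ and evaluate the left-hand side of Lemma~\ref{lem:sound} for its list. The value is at most $(4-\epsilon/2)(2+\ln B)L$ in the Yes case and at least $(4\ln B-18)L$ in the No case. By the choice of $B$, this distinguishes the two cases.
\end{proof}

\section{Related machines}\label{sec:related}

Now the speeds are unknown as well. Call a sequence $x=(x_0,\dots,x_L)$ a \emph{path} if $x_0=0$ and $x_i-x_{i-1}\in\{0,1\}$ for all $i\in[L]$. There are $2^L$ paths. The parameters $L$, $q$, $D$ and $N$ are chosen anew in each subsection.

\subsection{Upper bound}

Let $M\ge2$, $K=2^{\lceil\sqrt{\log M}\rceil}$ and $L=\lceil\log_KM\rceil\le\lceil\sqrt{\log M}\rceil$. Each path $x$ defines a \emph{reference platform} $r^x$ with $L$ groups of machines. Group $i$ has
\[
n_i=K^{\,i-1+x_i-x_{i-1}}\quad\text{machines of speed}\quad v_i=K^{\,x_{i-1}-i+1}.
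\]
Its total speed is $n_iv_i=K^{x_i}$.

\begin{algorithm}[h]
\caption{Universal list for related machines}\label{alg:rel}
\textbf{Input:} An instance $(\cU,\cS,c,w)$ and a bound $M$\;
\For{every path $x$}{
Compute an $11$-approximate schedule $\sigma_x$ on $r^x$\;
For $i\in[L]$, let $p_{x,i}(S)=K^{x_i}\cdot\ft(\sigma_x,S)$ if $\sigma_x$ executes $S$ in group $i$, and $p_{x,i}(S)=\infty$ otherwise\;
}
\Return the merge $\lambda$ of the $N=L2^L$ functions $p_{x,i}$, with equal shares\;
\end{algorithm}

\begin{theorem}\label{thm:relupper}
Algorithm~\ref{alg:rel} runs in polynomial time. On every platform $s$ with at most $M$ machines, its list satisfies
\[
\cost(\lambda,s)\le O\big(\sqrt{\log M}\cdot4^{\sqrt{\log M}}\big)\cdot\OPT(s).
\]
\end{theorem}
\begin{proof}
There are $2^L$ reference platforms, each with at most $LKM$ machines, so the running time is polynomial.

Scaling all speeds does not change the ratio, so assume $s_1=1$. Define $x_i=\lceil\log_Kg(K^i)\rceil$. Since $g(K^{i-1})\le g(K^i)\le Kg(K^{i-1})$, this is a path. We show that $r^x$ is not much worse than $s$, and that $s$ can keep up with each group of $r^x$.

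\emph{First, $\OPT(r^x)\le2\cdot\OPT(s)$.} Let $J_1=[K]$ and $J_i=[K^i]\setminus[K^{i-1}]$ for $i\ge2$. Every machine of $s$ with index in $J_i$ has speed at most $g(K^{i-1})/K^{i-1}\le v_i$. Together these machines have speed at most $g(K^i)\le n_iv_i$. Distribute them among $n_i$ teams, always adding the next machine to a team of least total speed. Each team then has total speed at most $2v_i$.

Take an optimal schedule on $s$. Let one machine of group $i$ execute all the sets of one team, in the order of their finish times. This at most doubles each finish time, which proves the claim.

\emph{Second, $K^{x_i}\le Kg(n_i)$ for every $i\in[L]$.} If $x_i=x_{i-1}+1$, then $n_i=K^i$, and this follows from the definition of $x_i$. If $x_i=x_{i-1}$, then $n_i=K^{i-1}$, and it follows from the definition of $x_{i-1}$.

Now suppose that $\sigma_x$ finishes a set $S$ at time $t$ in group $i$. Then $n_ic(S)\le n_iv_it=K^{x_i}t$, and $V_\lambda(S)\le NK^{x_i}t$ by Lemma~\ref{lem:merge}. Apply Lemma~\ref{lem:ls} to the $n_i$ fastest machines of $s$. It shows that List-Scheduling finishes $S$ by time
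\[
\frac{V_\lambda(S)+n_ic(S)}{g(n_i)}\le\frac{(N+1)K^{x_i}t}{g(n_i)}\le(N+1)Kt.
\]
Hence $\cost(\lambda,s)\le(N+1)K\cdot\cost(\sigma_x)\le22(L2^L+1)K\cdot\OPT(s)$.
\end{proof}

\subsection{Lower bound}

On identical machines the competing platforms formed a chain of logarithmic length. With speeds there are exponentially many more, none of which dominates another. We give each of them its own district. Every platform will cover all the other districts quickly, but will depend on singletons for its own.

\begin{theorem}\label{thm:rellower}
We have $\rrel(M)\ge2^{(1/\sqrt2-o(1))\sqrt{\log M}}$, even for uniform weights and randomized lists.
\end{theorem}
\begin{proof}
Fix $L\ge1$ and put $q=(L+1)^24^L$ and $D=q^L$. The pair $(x_L,\sum_ix_i)$ takes at most $(L+1)^3$ values on paths. So there is a family $X$ of
\[
N\ge\frac{2^L}{(L+1)^3}
\]
paths with a common endpoint $x_L=b$ and a common sum. Because their sums are equal, for any distinct $x,x'\in X$ there is an index $i$ with $x'_i<x_i$.

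\emph{Platforms.} For $x\in X$, the platform $s^x$ has levels $i=0,\dots,L$. Level $i$ consists of $q^i$ machines of speed $q^{x_i-i}$. There are at most $2q^L$ machines in total. The speeds do not increase with $i$, so
\begin{equation}\label{eq:g}
g(q^i)\le\sum_{j\le i}q^{x_j}\le(L+1)q^{x_i}.
\end{equation}
Likewise, the total speed is at most $(L+1)q^b$.

\emph{Instance.} The universe is $X\times[D]$, with unit weights. The \emph{district} of $x$ is $\cU_x=\{x\}\times[D]$. Every element has a \emph{private} singleton of cost $Nq^b/D$. In addition, for $0\le i\le L$ and $y\in[L]$ there is a \emph{block} $(i,y)$ of $q^i$ sets
\[
S_{i,y,a}=\{(x,z)\in X\times[D]\colon x_i<y,\ z\equiv a\ (\mathrm{mod}\ q^i)\},\qquad a\in[q^i].
\]
Each of them costs $q^{y-i}$, so the whole block costs $q^y$. The block covers $\cU_x$ if $x_i<y$, and is disjoint from $\cU_x$ otherwise.

\emph{The optimum.} On $s^x$, let each level $i$ with $x_i\ge1$ execute the block $(i,x_i)$, one set per machine. This takes time $1$ and covers $\cU_{x'}$ for every $x'\ne x$. Then let the $D$ machines of level $L$ execute the private sets of $\cU_x$, which takes time $N$. Thus
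\[
\OPT(s^x)\le(N-1)D+(N+1)D=2ND.
\]

\emph{An arbitrary list.} Fix a list $\lambda$, execute it on $s^x$, and consider the time
\[
T=\frac{N^2}{4(L+1)}.
\]
A block $(i,y)$ that meets $\cU_x$ has $y\ge x_i+1$. Its sets run on at most $q^i$ machines. By~\eqref{eq:g}, those finished by time $T$ have total cost at most $T(L+1)q^{x_i}\le N^2q^{y-1}/4$. They therefore form at most an $N^2/(4q)$ fraction of the block, and cover at most the same fraction of $\cU_x$. There are $L(L+1)$ blocks and $N\le2^L$, so all blocks together cover at most $D/4$ elements of $\cU_x$ by time $T$.

The private sets finished by time $T$ have total cost at most $T(L+1)q^b=N^2q^b/4$. Hence there are at most $ND/4$ of them. By Lemma~\ref{lem:ls}, they are among the first $\lfloor ND/4\rfloor$ private sets of $\lambda$. Let $P$ be the set of elements of these first private sets, and note that $P$ does not depend on $x$. We obtain
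\[
\cost(\lambda,s^x)\ge T\cdot\big(3D/4-|P\cap\cU_x|\big).
\]
The average of $|P\cap\cU_x|$ over $x\in X$ is at most $D/4$. Therefore
\[
\frac1N\sum_{x\in X}\frac{\cost(\lambda,s^x)}{\OPT(s^x)}\ge\frac{TD/2}{2ND}=\frac{N}{16(L+1)}\ge\frac{2^L}{16(L+1)^4}.
\]
This bound on the average extends to randomized lists by taking expectations.

Finally, $\log(2q^L)=2L^2+O(L\log L)$. The largest $L$ with $2q^L\le M$ is thus $(1/\sqrt2-o(1))\sqrt{\log M}$.
\end{proof}

\begin{corollary}
We have $\rrel(M)=2^{\Theta(\sqrt{\log M})}$.
\end{corollary}

The lower bounds of Theorems~\ref{thm:id} and~\ref{thm:rellower} use only one property of List-Scheduling, namely that sets of equal cost finish in the order of the list. They hold for any dispatching rule with this property, even one that knows the platform and has unlimited computing power.

\section{Unit cost sets}\label{sec:unit}

Both lower bounds rely on sets of very different costs. We now show that this is necessary, unless precedence constraints are present to simulate long sets.

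\subsection{No precedence constraints}

The \emph{greedy list} repeatedly appends a set that covers the largest uncovered weight.

\begin{theorem}
For unit cost sets, on every platform $s$ the greedy list satisfies
\[
\cost(\lambda,s)\le\frac{\sqrt e+1}{\sqrt e-1}\cdot\OPT(s)<4.09\cdot\OPT(s).
\]
\end{theorem}
\begin{proof}
Let $r(p)$ be the weight left uncovered by the first $p$ sets of the list, with $r(p)=0$ for $p\ge|\cS|$. Let $r^*(p)$ be the least weight left uncovered by at most $p$ sets. For all integers $p,p'\ge0$,
\begin{equation}\label{eq:greedy}
r(p+p')\le r(p)/e+(1-1/e)\,r^*(p').
\end{equation}
This is immediate if $r(p)\le r^*(p')$. Otherwise $p'\ge1$, and the usual maximum coverage argument applies: each greedy step removes at least a $1/p'$ fraction of the excess of the uncovered weight over $r^*(p')$.

Put $\nu(t)=\sum_j\lfloor s_jt\rfloor$. No schedule finishes more than $\nu(t)$ sets by time $t$, and List-Scheduling finishes exactly the first $\min\{\nu(t),|\cS|\}$ sets of the list. Hence
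\[
\cost(\lambda,s)=\int_0^\infty r(\nu(t))\,dt,\qquad\OPT(s)\ge\int_0^\infty r^*(\nu(t))\,dt.
\]
For $\xi>0$ we have $\nu((1+\xi)t)\ge\nu(t)+\nu(\xi t)$. Apply~\eqref{eq:greedy} with $p=\nu(t)$ and $p'=\nu(\xi t)$, and integrate over $t$. This gives
\[
\frac{\cost(\lambda,s)}{1+\xi}\le\frac{\cost(\lambda,s)}{e}+\frac{1-1/e}{\xi}\cdot\OPT(s).
\]
Taking $\xi=\sqrt e-1$ finishes the proof.
\end{proof}

\subsection{Precedence constraints, identical machines}

Suppose that the sets are partially ordered, and a set becomes \emph{available} only when all its predecessors have finished. In each unit time slot, List-Scheduling runs the first $m$ available unfinished sets of the list, or all of them if there are fewer.

\begin{theorem}
For unit cost sets with precedence constraints on at most $M$ identical machines, the best ratio that a list can guarantee is $(1+o(1))\frac{\ln M}{\ln\ln M}$. The lower bound holds already for disjoint chains.
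\end{theorem}
\begin{proof}
Let $d(S)$ be the number of sets in a longest chain ending at $S$. If $\lambda$ is a linear extension of the partial order, then $S$ finishes by time
\begin{equation}\label{eq:prec}
V_\lambda(S)/m+d(S).
\end{equation}
To see this, consider any slot until $S$ finishes, and the available unfinished sets among $S$ and its predecessors. If all of them run, the longest unfinished chain ending at $S$ becomes shorter, which happens at most $d(S)$ times. Otherwise all $m$ machines run sets that precede $S$ in $\lambda$, which happens at most $V_\lambda(S)/m$ times.

For the upper bound, define $R_m$ with $d(S_u)$ in place of $c(S_u)$. Sort an optimal schedule by finish time and append the unused sets in topological order. This is a $(1,1)$-solution whose list is a linear extension. A merge of linear extensions is again one, since the key strictly increases along the partial order. So the proof of Theorem~\ref{thm:scheme} applies, with~\eqref{eq:prec} in place of Lemma~\ref{lem:ls}, and we choose $K$ as in Theorem~\ref{thm:id}.

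For the lower bound, take the instance from Theorem~\ref{thm:id} and multiply all costs by $\omega D$. The small sets now have unit cost, and the large sets have integer costs. Replace a large set of cost $C$ by a chain of $C$ unit cost sets, of which the last contains the district and the others are empty. The proof of Lemma~\ref{lem:complete} goes through by~\eqref{eq:prec}. So does the proof of Lemma~\ref{lem:sound}: a chain of $C$ sets cannot finish before time $C$, and the small sets have no predecessors, so they still finish in the order of the list.
\end{proof}

\section{Conclusions and open problems}

We have determined the price of fixing a priority list for PMSSC before the machines are known. For at most $M$ identical machines it is $(1+o(1))\frac{\ln M}{\ln\ln M}$, and it is asymptotically four times larger for lists computed in polynomial time, unless $P=NP$. For at most $M$ related machines it is $2^{\Theta(\sqrt{\log M})}$.

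We have not determined the constant in the last exponent, which our bounds place between $1/\sqrt2$ and $2$. It would also be interesting to know the best ratio on related machines when each element lies in a bounded number of sets. On identical machines two sets per element already give the worst case asymptotically, whereas our construction for related machines uses more.

\end{document}
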